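# A Short Proof that Optimizing the Exclusiveness of Features is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract** The criterion TotDiffVal rates a partition of the columns of a binary matrix by how exclusive the rows are to its groups. Cerdeira and Monteiro-Henriques (2026) state that maximizing it is NP-hard for every fixed number $M\ge 2$ of groups. They treat $M=2$ through minimum bisection and then use induction on $M$. In this paper we give a short direct proof for every fixed $M\ge2$, based on one sum-of-squares identity. The proof uses only matrices with exactly two ones in each row, repeated rows being allowed. We also give a small example on which the earlier induction step fails, so the new proof closes a gap for $M\ge3$.

## 1 Introduction

In vegetation classification, samples (relevés) are to be arranged in groups that can be told apart by the taxa they contain. Monteiro-Henriques (2025) turned this task into the maximization of a criterion called TotDiffVal. Cerdeira and Monteiro-Henriques (2026) gave exact and heuristic methods for the resulting problem and studied its complexity.

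The data form an $m\times n$ matrix $A$ with 0/1 entries and no zero row. Rows are taxa, columns are relevés, and a one records a presence. An *$M$-partition* $S=(G_1,\dots,G_M)$ divides the set $C$ of columns into $M\ge2$ nonempty groups, of sizes $n_k=|G_k|$. It is *balanced* if all these sizes are equal. Let $a_i^k$ be the number of ones that row $i$ has in $G_k$, and let $T_i=\{k: a_i^k>0\}$. With its vanishing terms omitted, the definition of the criterion is

$$
\mathrm{DiffVal}_i(S)=\frac1{|T_i|}\sum_{k\in T_i}\frac{a_i^k}{n_k}\cdot\frac{\sum_{l\notin T_i}n_l}{n-n_k},
\qquad
\mathrm{TotDiffVal}(S)=\sum_{i=1}^m \mathrm{DiffVal}_i(S). \tag{1}
$$

We prove that, for each fixed $M\ge2$, it is NP-hard to find an $M$-partition of maximum TotDiffVal. This is Proposition 5 of Cerdeira and Monteiro-Henriques (2026), whose argument is the only earlier one we know of. For $M=2$ they attach copies of a complete bipartite graph to an instance of minimum bisection. They identify two candidate optima by separate exchange arguments, and compare them using a published bound on the bisection width. A second reduction is meant to pass from $M$ to $M+1$ groups, but it does not preserve optimal partitions (see Appendix).

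Our reduction starts from the following problem.

> **Max $M$-Cut.** Given a simple graph $H=(V,E)$, find a colouring $c:V\to\{1,\dots,M\}$ with the fewest monochromatic edges, i.e., edges whose ends have the same colour.

The only results we assume are that unweighted maximum cut and graph 3-colourability are NP-hard (Garey et al., 1976). They show that Max $M$-Cut is NP-hard for every fixed $M\ge2$. For $M=2$ it is the maximum cut problem. For $M\ge3$, a graph is 3-colourable if and only if its join with a clique on $M-3$ vertices has an $M$-colouring with no monochromatic edge.

Several of the ideas we use are known. Adding isolated vertices and complementing the graph is how Garey et al. (1976) pass from maximum cut to minimum bisection. Forcing two groups to have equal sizes by giving each vertex a twin that must be separated from it comes from hardness proofs for sparsest cut (Matula and Shahrokhi, 1990; see also Bonsma et al., 2012). When $M=2$ and the rows are the edges of a graph, TotDiffVal is twice the partition density studied by Darlay et al. (2012) and Bazgan et al. (2022). The case $M=2$ of our Lemma 1 appears in the proof of Lemma 2 of the latter paper. Aman et al. (2024) treat the related $k$-means objective through a variant of maximum cut for two clusters, and through colouring for more.

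The difficulty particular to TotDiffVal is that, for $M\ge3$, a row split between two groups keeps a positive value, which depends on the group sizes. Our contribution is the observation that these values, added over all pairs of columns, themselves force the partition to be balanced.

Section 2 proves the identity behind this observation, and Section 3 gives the reduction. Section 4 has some final comments. The Appendix, which is not needed for the proof, discusses the earlier induction step.

## 2 Taxa occurring in two relevés

For a pair $e$ of distinct columns, let $d_S(e)$ be the DiffVal of a row whose ones are exactly in $e$. By (1),

$$
d_S(e)=
\begin{cases}
\dfrac{2}{n_k} & \text{if } e\subseteq G_k,\\[2ex]
\dfrac{n-n_k-n_l}{2n_k(n-n_k)}+\dfrac{n-n_k-n_l}{2n_l(n-n_l)} & \text{if } e \text{ meets } G_k \text{ and } G_l,\ k\ne l.
\end{cases} \tag{2}
$$

These values are nonnegative, and the second one is zero when $M=2$. For a set $X$ of pairs we write $d_S(X)=\sum_{e\in X}d_S(e)$.

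Let $\mu_k=(n-n_k)/(M-1)$ be the mean size of the groups other than $G_k$, and define

$$
\Delta(S)=\sum_{k=1}^M\ \sum_{l\ne k}\frac{(n_l-\mu_k)^2}{2(n-n_k)}\ \ge 0 .
$$

**Lemma 1** *If $K$ is the set of all pairs of distinct columns, then every $M$-partition $S$ satisfies*

$$
d_S(K)=\frac{M(n-2)}2-\Delta(S).
$$

*Proof.* The pairs inside $G_k$ contribute $\binom{n_k}2\frac2{n_k}=n_k-1$. There are $n_kn_l$ pairs meeting both $G_k$ and $G_l$. Assigning the first of their two fractions in (2) to $k$ and the second to $l$, we get

$$
d_S(K)=\sum_k\Big(n_k-1+\sum_{l\ne k}\frac{n_l(n-n_k-n_l)}{2(n-n_k)}\Big).
$$

Now $\sum_{l\ne k}n_l=n-n_k$ and $\sum_{l\ne k}n_l^2=(n-n_k)\mu_k+\sum_{l\ne k}(n_l-\mu_k)^2$. Therefore

$$
d_S(K)=\sum_k\Big(n_k-1+\frac{n-n_k-\mu_k}2\Big)-\Delta(S).
$$

Since $\sum_k n_k=\sum_k\mu_k=n$, the last sum equals $M(n-2)/2$. $\square$

## 3 A reduction for arbitrary M

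Fix $M\ge2$, and let $H=(V,E)$ be an instance of Max $M$-Cut with $p=|V|\ge2$. Take as columns the $n=Mp$ elements of $C=V\times\{1,\dots,M\}$. We identify $v\in V$ with the column $(v,1)$, so that $E\subseteq K$. Let

$$
F=\big\{\{(v,1),(v,2)\}:v\in V\big\}\ \text{ if } M=2,
\qquad F=\emptyset\ \text{ if } M\ge3 .
$$

The sets $E$ and $F$ are disjoint. Put $\delta=4n^2$. The rows of $A$ are incidence vectors of pairs of columns. Each pair in $E$ is used $\delta-1$ times, the pairs in $F$ are not used, and every other pair is used $\delta$ times. There are fewer than $2n^4$ rows, so $A$ is built in polynomial time.

We have $\mathrm{TotDiffVal}(S)=\delta\, d_S(K)-\delta\, d_S(F)-d_S(E)$. By Lemma 1, maximizing TotDiffVal is the same as minimizing the loss

$$
L(S)=\delta\,\Delta(S)+\delta\, d_S(F)+d_S(E), \tag{3}
$$

whose three terms are nonnegative.

An $M$-partition $S$ induces a colouring of $H$, in which the vertices lying in $G_k$ have colour $k$. Let $b(S)$ be its number of monochromatic edges, and consider the strictly increasing function

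$$
f(b)=\frac{(M-2)|E|+Mb}{(M-1)p}.
$$

For $b\le|E|$ we have $f(b)\le 2|E|/p\le p-1<n$. Lemmas 3 and 4 below establish two facts.

i) Unbalanced partitions have loss at least $n$.

ii) Balanced partitions satisfy $L(S)\ge f(b(S))$, and every colouring of $H$ is induced by a balanced partition for which equality holds.

Let $b^*$ be the optimal value of Max $M$-Cut on $H$, and let $S$ maximize TotDiffVal. By ii), $L(S)\le f(b^*)<n$, so $S$ is balanced by i). Using ii) again,

$$
f(b(S))\le L(S)\le f(b^*).
$$

Hence $b(S)=b^*$, and the colouring induced by $S$ solves Max $M$-Cut on $H$. This gives the result.

**Proposition 2** *For each fixed $M\ge2$, it is NP-hard to find an $M$-partition of maximum TotDiffVal. This holds even for matrices with exactly two ones in each row, repeated rows being allowed.* $\square$

It remains to verify the two facts.

**Lemma 3** *If $S$ is not balanced, then $L(S)\ge n$.*

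*Proof.* As $\delta=4n^2$, it suffices to show that $d_S(F)$ or $\Delta(S)$ is at least $1/(4n)$.

If $M=2$, the larger group has more than $p$ columns. The $p$ pairs in $F$ partition $C$, so this group contains one of them, and $d_S(F)\ge2/n$ by (2).

If $M\ge3$, choose $j,l$ with $n_j\ne n_l$, and a third index $k$. Then

$$
\Delta(S)\ge\frac{(n_j-\mu_k)^2+(n_l-\mu_k)^2}{2n}\ge\frac{(n_j-n_l)^2}{4n}\ge\frac1{4n}. \qquad\square
$$

**Lemma 4** *If $S$ is balanced, then $L(S)\ge f(b(S))$. Every colouring $c:V\to\{1,\dots,M\}$ is induced by a balanced partition for which equality holds.*

*Proof.* When all groups have size $p$, formula (2) gives the value $\frac2p$ to each monochromatic edge and $\frac{M-2}{(M-1)p}$ to each other edge. These values differ by $\frac{M}{(M-1)p}$, so $d_S(E)=f(b(S))$. The inequality follows from (3).

Given $c$, put each column $(v,1)$ in $G_{c(v)}$, and put the columns $(v,2),\dots,(v,M)$ one in each of the remaining groups. This partition $S$ induces $c$ and is balanced, so $\Delta(S)=0$. Also $d_S(F)=0$, because either $F$ is empty, or $M=2$ and every pair in $F$ is split. Thus $L(S)=d_S(E)=f(b(S))$. $\square$

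## 4 Concluding remarks

We proved that maximizing TotDiffVal is NP-hard for every fixed $M\ge2$. Lemma 1 turns the criterion, on the constructed matrices, into a constant minus three nonnegative terms. Balance then follows from the pigeonhole principle when $M=2$, and from a sum of squares when $M\ge3$. No exchange argument, bound on the bisection width, or induction is needed.

Expression (1) can be evaluated exactly in polynomial time. Moreover, for $0\le b\le|E|$, Lemmas 3 and 4 show that $H$ has a colouring with at most $b$ monochromatic edges if and only if some $S$ has $\mathrm{TotDiffVal}(S)\ge\delta M(n-2)/2-f(b)$. Deciding whether TotDiffVal can reach a given rational value is therefore NP-complete for every fixed $M\ge2$.

## 5 Appendix

### 5.1 On the induction from M to M + 1 groups

In the proof of their Proposition 5, Cerdeira and Monteiro-Henriques (2026) enlarge an $m\times n$ matrix $A$ to a matrix $\bar A$ by adding $3m$ zero rows and then a column of ones. They show that the new column is alone in its group in every optimal $(M+1)$-partition of $\bar A$. They conclude that the other groups form an optimal $M$-partition of $A$. However, the new column changes the DiffVal of the original rows, and the conclusion can fail.

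Take $M=2$ and

$$
A=\begin{pmatrix}1&0&0&0\\0&1&0&0\\0&0&1&0\end{pmatrix}.
$$

When the fifth column of $\bar A$ is isolated, each of the nine added rows has value 1. Consider an original row whose one in $A$ lies in a group of size 1, 2 or 3. Its value in $A$ is $1$, $1/2$ or $1/3$, respectively. By (2), its value in $\bar A$ is $3/4$, $5/12$ or $5/24$. This gives the following totals.

| Partition of the first four columns | TotDiffVal in $A$ | TotDiffVal in $\bar A$ |
|---|---|---|
| one of columns 1, 2, 3 alone | $5/3$ | $9+7/6$ |
| two groups of two columns | $3/2$ | $9+5/4$ |
| column 4 alone | $1$ | $9+5/8$ |

The optimum for $A$ is attained only in the first line, and the optimum for $\bar A$ only in the second. So no optimal 3-partition of $\bar A$ restricts to an optimal 2-partition of $A$. The example affects only this step of their argument. The statement itself is true, by Proposition 2.
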